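# Exponentially Small Within-Client Error in Personalized Federated Learning by Learning to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a new generalization bound for PeFLL, the hypernetwork method of Scott, Zakerinia and Lampert. With $m$ samples per client, their bound contains a term of order $m^{-1/2}$ that no number of training clients removes. Later bounds still leave a term polynomial in $m$. Our result has three properties: 1) with an extrapolated held-out loss as the empirical term, the remaining error is $(2+1/I)^{-\Omega(m)}$ whenever an observable measure of the information in the client descriptors is at most $I\le cm$; 2) the bound is two-sided and requires no smoothness of the hypernetwork and no assumption on the client distributions; 3) this error is optimal, up to the constant in the exponent, among all bounds computable from the data. We also show that the condition $I\le cm$ is necessary up to a factor $\log\log m$.

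## 1 Introduction

PeFLL (Scott et al., 2024) personalizes models without training on the client. A client averages the embeddings of its data points, and a hypernetwork on the server turns this *descriptor* into a model. The main theorem of that work bounds the risk on future clients by the training loss plus two complexity terms. The first accounts for observing only $n$ clients and vanishes as $n$ grows. The second accounts for observing only $m$ points per client. It is of order $m^{-1/2}$ for every $n$, so it dominates in large federations.

We show that **this within-client term can be made exponentially small in $m$**. The networks, their Gaussian posterior and the risk being bounded all stay the same. We change only the empirical quantity to which the risk is compared.

The difficulty is that the risk involves $m+1$ points, $m$ for the descriptor and one for testing, while a client holds only $m$. A client can free $t$ points for testing by counting $t$ others twice. We measure the resulting loss for several $t\ge1$ and extrapolate to $t=0$. Because the descriptor is a sum, the error of an order-$k$ extrapolation is controlled by how well a parity of $k$ random bits can be predicted from the descriptor. Hypercontractivity makes this exponentially small in $k$.

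We complement the bound with **lower bounds that hold for every way of using the data**. They match the exponential rate, and they show that no comparable result holds in terms of the original complexity measure.

## 2 Related Work

*Learning-to-learn.* PAC-Bayesian bounds for this setting originate with Pentina and Lampert (2014). Zakerinia et al. (2024) extend the PeFLL bound to learned priors, and Zakerinia et al. (2025) give a transductive version for unlabeled clients. Both retain a within-client term of order $m^{-1/2}$. The fast-rate bounds of Guan and Lu (2022) and Zakerinia and Lampert (2025) reach $1/m$ when the risks are small. Stability gives $1/m$ for suitable base learners (Maurer, 2005; Farid and Majumdar, 2021). An ordinary held-out loss needs no within-client term, but it certifies a learner that receives fewer than $m$ points.

*Bias reduction.* Cancelling bias by linear combinations is the principle of the higher-order jackknife. Jiao and Han (2020) study it in the binomial model and stress the role of bounded coefficients. High-dimensional results bound the remaining bias through the smoothness of the functional (Koltchinskii and Zhilova, 2018; Chang and Kuchibhotla, 2026). Duplicating points to imitate a larger sample comes from *sample amplification* (Axelrod et al., 2020; Feldman et al., 2026), where the error on a finite alphabet is polynomial in the sample size.

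*Proof techniques.* Bounding the predictability of random parities by hypercontractivity follows Kahn et al. (1988) and Ben-Aroya et al. (2008). Selector bits on pairs of samples appear in Steinke and Zakynthinou (2020). Polynomials with small coefficients and a high-order zero at $1$ are studied by Borwein et al. (1999). The lower bounds use moment matching, as in Wu and Yang (2016), and secret sharing (Shamir, 1979). Our contribution is the reduction of the within-client error to parity prediction, and the bounds that result.

## 3 Method

Let $\ell:\mathcal Z\times\mathbb R^d\to[0,1]$ be a loss. Each of $n\ge8$ clients independently draws a distribution $D_i$ from an environment $\mathcal T$ and a dataset $S_i=(z^i_1,\dots,z^i_m)\sim D_i^m$. A dataset $S$ receives the model $h(v(S;\eta_v);\eta_h)$, where
$$v(S;\eta_v)=\frac1{|S|}\sum_{z\in S}\phi(z;\eta_v)\in\mathbb R^l .$$
Apart from measurability, we assume only that the embedding network has an output bias: $\eta_v=(\eta_0,b)$ and $\phi(z;\eta_v)=\phi_0(z;\eta_0)+b$.

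As in Scott et al. (2024), parameters $\eta=(\eta_h,\eta_v)$ define the posterior $\mathcal Q=\mathcal N(\eta_h,\alpha_h\mathrm{Id})\times\mathcal N(\eta_v,\alpha_v\mathrm{Id})$, with $\alpha_h,\alpha_v>0$ fixed. The risk on future clients with $M$ points is
$$\mathrm{er}_M(\eta)=\mathbb E_{\bar\eta\sim\mathcal Q}\,\mathbb E_{D\sim\mathcal T}\,\mathbb E_{S\sim D^M,\,z\sim D}\ \ell\big(z,h(v(S;\bar\eta_v);\bar\eta_h)\big).$$
Write $\mathrm{er}=\mathrm{er}_m$, let $\widehat{\mathrm{er}}$ be the $\mathcal Q$-average of the training loss, and put
$$\varepsilon=\varepsilon(\eta)=\sqrt{\frac{\frac{1}{2\alpha_h}\|\eta_h\|^2+\frac1{2\alpha_v}\|\eta_v\|^2+\log\frac{4\sqrt n}{\delta}}{2n}} .$$
Theorem 3.2 of Scott et al. (2024) states that, with probability at least $1-\delta$, for all $\eta$,
$$\mathrm{er}\le\widehat{\mathrm{er}}+\varepsilon+\mathbb E_{\bar\eta\sim\mathcal Q}\sqrt{\frac{\frac1{2\alpha_\theta}\sum_i\|h(v(S_i;\bar\eta_v);\bar\eta_h)\|^2+\log\frac{8mn}\delta+1}{2mn}} .\tag{1}$$
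There the loss must be read as averaged over a Gaussian perturbation of the model with variance $\alpha_\theta$. Our results hold for any $\ell$, so they apply with or without this perturbation.

**Descriptor information.** Let $\Sigma_S$ be the empirical covariance, normalized by $1/m$, of the embeddings $\phi(z;\bar\eta_v)$, $z\in S$. Our complexity measure is
$$I(S;\bar\eta)=\frac12\log\det\Big(\mathrm{Id}+\frac{\Sigma_S}{\alpha_vm}\Big)\le\frac l2\log\Big(1+\frac{\operatorname{tr}\Sigma_S}{\alpha_vml}\Big)\le\frac{\operatorname{tr}\Sigma_S}{2\alpha_vm}.\tag{2}$$
Each client can compute it locally. It depends neither on the hypernetwork nor on the bias.

**Extrapolated loss.** We call $w\in\mathbb R^L$ a *rule of order* $k\ge1$ and *length* $L$ if
$$W(x):=1-\sum_{t=1}^Lw_tx^t=(1-x)^kq(x)$$
for some polynomial $q$. Set $\Lambda=\sum_t|w_t|$ and $s=\|q\|_1^{1/k}$, where $\|q\|_1$ is the sum of the absolute coefficients. Then $\sum_tw_t=1$, $k\le L$, and $\Lambda,s\ge1$.

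For $M\ge m$, the rule is *admissible* if $L\le m/4$, $280s(k+1)\le m$, and $w_t=0$ for all $t\le M-m$. For $M-m<t\le L$ define
$$v_t(S;\eta_v)=\frac1M\Big(\sum_{j=1}^{M-t}\phi(z_j;\eta_v)+\sum_{j=1}^t\phi(z_j;\eta_v)\Big).$$
This descriptor counts $t$ points twice and does not use $z_m$. The *extrapolated loss* is
$$\widehat{\mathrm{er}}_w(\eta)=\mathbb E_{\bar\eta\sim\mathcal Q}\frac1n\sum_{i=1}^n\sum_tw_t\,\ell\big(z^i_m,h(v_t(S_i;\bar\eta_v);\bar\eta_h)\big).$$

### 3.1 Generalization Guarantees

The setting of (1) is the case $M=m$ of the following theorem. All proofs for this section are in Appendix A.

**Theorem 3.1.** *Fix $M\ge m$, an admissible rule $w$ of order $k$, and $\delta\in(0,1)$. Let*
$$\psi(I)=\min\Big\{1,\Big(\frac{280\,s\,(I+k)\min\{I,1\}}{m}\Big)^k\Big\}.$$
*With probability at least $1-\delta$, for all $\eta$,*
$$\big|\mathrm{er}_M(\eta)-\widehat{\mathrm{er}}_w(\eta)\big|\le\Lambda\Big(\varepsilon+12\varepsilon^2+\frac6n\sum_{i=1}^n\mathbb E_{\bar\eta\sim\mathcal Q}\,\psi\big(I(S_i;\bar\eta)\big)\Big).\tag{3}$$

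To choose the rule, fix a level $I_0>0$ in advance. Let $\hat p=\frac1n\sum_i\mathcal Q\{\bar\eta:I(S_i;\bar\eta)>I_0\}$ be the observed frequency with which it is exceeded.

**Corollary 3.2.** *Let $\gamma\in(0,1]$. There are a universal constant $C$ and a constant $c=c(\gamma)>0$ such that, in each case below, a data-independent rule satisfies the stated bound with probability at least $1-\delta$ for all $\eta$.*

*(a) If $m\ge C\gamma^{-1}(M-m+1)(I_0+\log n)\log n$, then*
$$|\mathrm{er}_M-\widehat{\mathrm{er}}_w|\le(1+\gamma)\big(\varepsilon+18\varepsilon^2+6\hat p\big).$$

*(b) If $M=m$ and $I_0+1\le cm$, then for every $n\ge8$,*
$$|\mathrm{er}-\widehat{\mathrm{er}}_w|\le\min\{3n^\gamma,e^m\}\big(\varepsilon+18\varepsilon^2+6\hat p\big)+6\,(2+1/I_0)^{-cm}.$$

The same argument also gives a bound for the ordinary training loss.

**Proposition 3.3.** *For $m\ge2$, with probability at least $1-\delta$, for all $\eta$,*
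$$|\mathrm{er}-\widehat{\mathrm{er}}|\le\varepsilon+4\varepsilon^2+\frac4n\sum_{i=1}^n\mathbb E_{\bar\eta\sim\mathcal Q}\sqrt{\frac{I(S_i;\bar\eta)}m}.$$

**Discussion.** Suppose first that $\|\phi_0\|\le R$. By (2), $\hat p=0$ for $I_0=R^2/(2\alpha_vm)$, and there are three consequences.

- Proposition 3.3 improves the within-client rate of (1) from $m^{-1/2}$ to $m^{-1}$, whether or not the risk is small.
- Corollary 3.2(a) removes the within-client term once $m\gtrsim\log^2n+R\sqrt{\log n/\alpha_v}$. What remains is essentially the first term of (1). The corollary also covers future clients with more data than any training client.
- Corollary 3.2(b) leaves an error of $m^{-\Omega(m)}$ in the limit $n\to\infty$, for fixed $\eta$, $R$ and $\alpha_v$.

Bounded embeddings are not essential. For a ReLU network on bounded inputs, $\|\phi_0\|$ grows polynomially in the weights. By (2), exceeding $I_0=cm/2$ then requires weights of size $e^{\Omega(m)}$. For a fixed architecture and fixed $\eta$ this makes $\hat p$ doubly exponentially small, and the limiting error is $e^{-\Omega(m)}$.

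**Relation to previous work.** The bounds reviewed in Section 2 leave a polynomial term as $n\to\infty$. Since (3) is two-sided, it can also be compared with any other valid upper bound on the risk: the upper bound it provides exceeds the other by at most twice the right-hand side of (3).

Unlike the generic bounds, ours uses the averaging structure of the descriptor. It becomes uninformative when $I$ exceeds a constant multiple of $m$, where (1) may still be useful. Some restriction of this kind is unavoidable, as we show next.

### 3.2 Optimality Guarantees

Say that a PeFLL learner has *ambiguity* $g$ if there are two environments under which a client's dataset has the same law but $\mathrm{er}$ differs by at least $g$. Take any function of $S_1,\dots,S_n$ that upper-bounds $\mathrm{er}$ with probability $1-\delta$ in both environments. In one of them it overestimates $\mathrm{er}$ by at least $g$ with probability $1-\delta$, however large $n$ is.

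**Theorem 3.4.** *For every $m\ge3$ there are learners with $\eta=0$ and $\alpha_v=1$ as follows.*

*(a) For any $I_0>0$, one with $I(S;\bar\eta)\le I_0$ always and ambiguity $(\min\{I_0,1\}/64)^{m/2}$.*

*(b) One with $I(S;\bar\eta)=O(m\log\log m)$ always and ambiguity $0.9$.*

*(c) One whose hypernetwork takes values in $\{-1,1\}$, with ambiguity $1/(10\sqrt m)$.*

The proof is in Appendix B.

**Discussion.** By (a) and Corollary 3.2(b), the best worst-case within-client error at information level $I_0\le cm-1$ is
$$(2+1/I_0)^{-\Theta(m)}.$$
By (b), this range of $I_0$ cannot be extended by more than a factor of order $\log\log m$. By (c), no change of the empirical term can improve the rate $m^{-1/2}$ in (1) while complexity is measured by the norms of the parameters and of the generated models.

## 4 Conclusion

For PeFLL, the part of the generalization error that more clients cannot remove is exponentially small in the number of samples per client, provided the descriptor information is below a constant fraction of that number. We determined the exponent up to a constant factor. The constants in Theorem 3.1 are not optimized and require $m\ge560$, so for smaller datasets only Proposition 3.3 applies. We do not know whether the factor $n^\gamma$ in Corollary 3.2(b) is necessary.

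## References

- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.
- A. Ben-Aroya, O. Regev, R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. FOCS, 2008.
- P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. Proc. London Math. Soc., 1999.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- W. Chang, A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
- A. Farid, A. Majumdar. Generalization bounds for meta-learning via PAC-Bayes and uniform stability. NeurIPS, 2021.
- V. Feldman, S. Kale, M. Majid, K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.
- J. Guan, Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. ICML, 2022.
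- J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. IEEE Trans. Inf. Theory, 2020.
- J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.
- V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- A. Maurer. Algorithmic stability and meta-learning. JMLR, 2005.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Pentina, C. H. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.
- J. Scott, H. Zakerinia, C. H. Lampert. PeFLL: Personalized federated learning by learning to learn. ICLR, 2024.
- A. Shamir. How to share a secret. Commun. ACM, 1979.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
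- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
- H. Zakerinia, A. Behjati, C. H. Lampert. More flexible PAC-Bayesian meta-learning by learning learning algorithms. ICML, 2024.
- H. Zakerinia, C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. NeurIPS, 2025.
- H. Zakerinia, J. Scott, C. H. Lampert. Federated learning with unlabeled clients: Personalization can happen in low dimensions. arXiv:2505.15579, 2025.

## A Appendix - Generalization

### A.1 Tools

**PAC-Bayesian bounds** (Maurer, 2004, with Pinsker's inequality; Catoni, 2007). Fix a function $F(S,\bar\eta)\in[0,1]$. Let $\bar F=\mathbb E_{\mathcal Q}\mathbb E_SF$ and $\hat F=\mathbb E_{\mathcal Q}\frac1n\sum_iF(S_i,\bar\eta)$. Take as prior $\mathcal P$ the centered version of $\mathcal Q$. Each of the following holds with probability at least $1-\delta/2$, simultaneously for all $\eta$:
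$$|\bar F-\hat F|\le\varepsilon,\tag{4}$$
$$\bar F\le\frac{1}{1-e^{-1}}\Big(\hat F+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2/\delta)}n\Big)\le1.6\,(\hat F+2\varepsilon^2).\tag{5}$$

**Hypercontractivity** (Bonami's inequality; O'Donnell, 2014, Chapter 9). Let $f:\{\pm1\}^N\to\mathbb R$ have Fourier coefficients $\hat f(A)$, and let $\lambda\in[0,1]$. With norms taken under the uniform measure,
$$\sum_A\lambda^{|A|}\hat f(A)^2\le\|f\|_{1+\lambda}^2.\tag{6}$$

**Control by two points** (Talagrand, 1995, Theorem 3.1.1). Let $u=(u_1,\dots,u_N)$ have i.i.d. coordinates in $\mathbb R^l$, and let $E\subset(\mathbb R^l)^N$ be compact with positive probability. Put $\kappa(u)=\min_{y,y'\in E}\#\{i:u_i\notin\{y_i,y_i'\}\}$. Then
$$\mathbb E\,2^{\kappa(u)}\le\mathbb P(u\in E)^{-2}.\tag{7}$$

**Notation.** Products of signed measures on $\mathbb R^l$ denote convolutions. The total variation norm $\|\cdot\|$ equals $1$ on probability measures, and it is convex and submultiplicative. With $\delta_x$ the point mass at $x$, write
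$$\mathsf g_r=\mathcal N(0,r\,\mathrm{Id}),\qquad\mathsf a_u=\tfrac12(\delta_u+\delta_{-u}),\qquad\mathsf d_u=\tfrac12(\delta_u-\delta_{-u}).$$

### A.2 Parities of a Noisy Sum

Fix $u=(u_1,\dots,u_N)\in(\mathbb R^l)^N$ and $1\le k\le N$. Let $Y=\sum_i\sigma_iu_i+\xi$, where $\sigma$ is uniform on $\{\pm1\}^N$ and $\xi\sim\mathsf g_1$ is independent of $\sigma$. For $A\subset[N]$ define
$$\nu_A(u)=\mathsf g_1\prod_{i\in A}\mathsf d_{u_i}\prod_{i\notin A}\mathsf a_{u_i},\qquad\text{so that}\qquad\|\nu_A(u)\|=\mathbb E\Big|\mathbb E\Big[\prod_{i\in A}\sigma_i\,\Big|\,Y\Big]\Big|.$$
Let $\rho_k(u)$ be the average of $\|\nu_A(u)\|^2$ over all $A$ of size $k$. For $G\subset[N]$ let $H(u_G)=\frac12\log\det(\mathrm{Id}+\sum_{i\in G}u_iu_i^\top)$, and write $H(u)=H(u_{[N]})$.

**Lemma A.1.**

*(a) $\rho_1(u)\le2H(u)/N$.*

*(b) If $H(u_G)\le H_0$, then $\rho_k(u)\le2^{N-|G|}\big(14(H_0+k)/N\big)^k$.*

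*(c) If $H(u)\le1$, then $\rho_k(u)\le\big(7kH(u)/N\big)^k$.*

*Proof.* (a) Write $\mathrm{MI}$ for mutual information. Pinsker's inequality gives $\|\nu_{\{i\}}\|^2\le2\,\mathrm{MI}(\sigma_i;Y)$. The signs are independent, so $\sum_i\mathrm{MI}(\sigma_i;Y)\le\mathrm{MI}(\sigma;Y)$. The latter is at most $H(u)$, because Gaussians maximize entropy for a given covariance.

(b) Let $V$ be the matrix with columns $u_i$, $i\in G$. Put $y=V\sigma_G$, $Y'=y+\xi$, $B=\mathrm{Id}+VV^\top$ and $H=H(u_G)$. Let $p(\cdot\mid\sigma_G)$ and $p$ be the conditional and marginal densities of $Y'$, and let $p_0$ be the density of $\mathcal N(0,B)$.

We first bound the moments of $Z=p(Y'\mid\sigma_G)/p_0(Y')$. Since $B^{-1}\preceq\mathrm{Id}$,
$$\log Z=H+\tfrac12(y+\xi)^\top B^{-1}(y+\xi)-\tfrac12\|\xi\|^2\le H+\tfrac12y^\top B^{-1}y+\xi^\top B^{-1}y.$$
Take $\tau'\in(0,\frac12]$, and set $\beta=\tau'+\tau'^2<1$ and $K=V^\top B^{-1}V$. Integrating over $\xi$ and using $B^{-2}\preceq B^{-1}$ gives
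$$\mathbb EZ^{\tau'}\le e^{\tau'H}\,\mathbb E\,e^{\beta\sigma_G^\top K\sigma_G/2}.$$
We have $\mathrm{Id}-K=(\mathrm{Id}+V^\top V)^{-1}$. Hence the eigenvalues of $K$ lie in $[0,1)$, and $\det(\mathrm{Id}-K)=e^{-2H}$. With an independent standard Gaussian vector $\zeta$,
$$\mathbb E\,e^{\beta\sigma_G^\top K\sigma_G/2}=\mathbb E\,e^{\sqrt\beta\,\zeta^\top K^{1/2}\sigma_G}\le\mathbb E\,e^{\beta\zeta^\top K\zeta/2}=\det(\mathrm{Id}-\beta K)^{-1/2}\le e^{\beta H}.$$
Here we used $\cosh x\le e^{x^2/2}$, and $1-\beta x\ge(1-x)^\beta$ on $[0,1]$. Thus $\mathbb EZ^{\tau'}\le e^{5\tau'H/2}$.

For $\tau\in(0,\frac13]$, apply Hölder's inequality with $\tau'=\tau/(1-\tau)$:
$$\mathbb E\Big(\frac{p(Y'\mid\sigma_G)}{p(Y')}\Big)^\tau\le\big(\mathbb EZ^{\tau'}\big)^{1-\tau}\Big(\mathbb E\frac{p_0(Y')}{p(Y')}\Big)^\tau\le e^{5\tau H/2}.\tag{8}$$

The observation $O=(Y',\sigma_{[N]\setminus G})$ determines $Y$. Let $f_O$ be the conditional density of $\sigma$ given $O$, relative to the uniform measure. Then $\|\nu_A\|^2\le\mathbb E\hat f_O(A)^2$. At the realized $\sigma$,
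$$f_O(\sigma)=2^{N-|G|}\,p(Y'\mid\sigma_G)/p(Y').$$
Take $\lambda\in(0,\frac15]$ and $\tau=2\lambda/(1+\lambda)\le\frac13$. By (6), Jensen's inequality and (8),
$$\lambda^k\sum_{|A|=k}\|\nu_A\|^2\le\mathbb E\Big(\mathbb E\big[f_O(\sigma)^\lambda\mid O\big]\Big)^{2/(1+\lambda)}\le\mathbb Ef_O(\sigma)^\tau\le2^{N-|G|}e^{5\lambda H_0}.$$
Choose $\lambda=k/(5(H_0+k))$. The claim follows from $\binom Nk\ge(N/k)^k$ and $5e<14$.

(c) Pinsker's inequality gives $\|\mathsf d_{u_i}\mathsf g_{1/k}\|\le\sqrt k\,\|u_i\|$. Since $\mathsf g_1=\mathsf g_{1/k}^k$, we obtain $\|\nu_A\|^2\le\prod_{i\in A}k\|u_i\|^2$. Maclaurin's inequality then yields $\rho_k\le\big(k\sum_i\|u_i\|^2/N\big)^k$. Finally, $\sum_i\|u_i\|^2\le e^{2H(u)}-1\le7H(u)$ when $H(u)\le1$. ∎

### A.3 Proof of Theorem 3.1

In Parts I and II we fix $D$ and all coordinates of $\bar\eta$ except the bias $\bar b$. Under $\mathcal Q$, the bias is independent of the other coordinates.

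**Part I (reduction to parities).** For $z_1,z_2,\ldots$ drawn i.i.d. from $D$, let $x_j=\sqrt{2/\alpha_v}\,\phi_0(z_j;\bar\eta_0)/M$. The descriptor of $M$ points equals $b+\sqrt{\alpha_v/2}\,(\sum_{j\le M}x_j+\xi)$ with $\xi\sim\mathsf g_2$. Define
$$g_z(y)=\ell\big(z,h(b+\sqrt{\alpha_v/2}\,y;\bar\eta_h)\big),\qquad g=\mathbb E_{z\sim D}\,g_z.$$
Let $\mu$ and $\mu_2$ be the laws of $x_1$ and $2x_1$, and set
$$e_t=\int g\;d\big(\mu_2^t\,\mu^{M-2t}\,\mathsf g_2\big).$$
Then $e_0$ is the risk on $D$ with $M$ points. For $t>M-m$, the point $z_m$ is independent of $v_t(S;\bar\eta_v)$, so $e_t$ is the expected loss of $h(v_t(S;\bar\eta_v);\bar\eta_h)$ on $z_m$. We need to bound $\Gamma=e_0-\sum_tw_te_t$.

Write $q(x)=\sum_jq_jx^j$. Convolution is commutative, so the homogeneous form of $W=(1-x)^kq$ gives
$$\mu^M-\sum_tw_t\,\mu_2^t\mu^{M-2t}=(\mu^2-\mu_2)^k\,\mu^{M-2L}\sum_{j=0}^{L-k}q_j\,\mu_2^j\,\mu^{2(L-k-j)}.$$
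Let $N=\lfloor m/4\rfloor$. Admissibility implies $k\le N$, $N\ge m/5$ and $M-2L\ge2N$. The measure above has total mass zero and $0\le g\le1$, so
$$|\Gamma|\le\tfrac12s^k\,\big\|(\mu^2-\mu_2)^k\mu^{2(N-k)}\mathsf g_2\big\|.$$

For independent $x,x'\sim\mu$, direct expansion shows that
$$\mu=\mathbb E\big[\delta_{(x+x')/2}\,\mathsf a_{(x-x')/2}\big],\qquad\mu_2-\mu^2=2\,\mathbb E\big[\delta_{x+x'}\,\mathsf d_{(x-x')/2}^2\big].\tag{9}$$
Put $u_i=(x_{2i-1}-x_{2i})/2$ for $i\le N$. Let $u'$ be a copy of $u$ that shares its first $k$ coordinates and is otherwise independent.

Expand every factor by (9), using independent pairs, and write $\mathsf g_2=\mathsf g_1^2$. The measure inside the norm becomes $(-2)^k$ times the expectation of a translate of $\nu_{[k]}(u)\,\nu_{[k]}(u')$. By the Cauchy–Schwarz inequality and exchangeability,
$$|\Gamma|\le\tfrac12(2s)^k\,\mathbb E\big[\|\nu_{[k]}(u)\|\,\|\nu_{[k]}(u')\|\big]\le\tfrac12(2s)^k\,\mathbb E\rho_k(u).\tag{10}$$

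**Part II (an observable bound).** Let $\bar x$ be the mean of $x_1,\dots,x_m$. Then
$$u_iu_i^\top\preceq\tfrac12\sum_{j\in\{2i-1,2i\}}(x_j-\bar x)(x_j-\bar x)^\top.$$
Summing over $i$, and using $2N\le m\le M$, gives $\sum_iu_iu_i^\top\preceq\Sigma_S/(\alpha_vm)$. Therefore
$$H(u)\le I(S;\bar\eta).\tag{11}$$

Define $H_*$ by $280s(H_*+k)=m$. Admissibility gives $H_*\ge1$. The function $\psi$ is nondecreasing and first reaches $1$ at $H_*$. Let $E=\{u:H(u)\le H_*\}$, which is compact, and let $\pi=\mathbb P(u\notin E)$. Note that $\pi\le\mathbb E\psi(H(u))$.

Suppose $\pi>\frac12$. The sum $\sum_tw_te_t$ lies in $[\frac{1-\Lambda}2,\frac{1+\Lambda}2]$, so $|\Gamma|\le\Lambda\le2\Lambda\,\mathbb E\psi(H(u))$.

Now suppose $\pi\le\frac12$. For $u\in E$, use Lemma A.1(c) if $H(u)\le1$, and Lemma A.1(b) with $G=[N]$ otherwise. In both cases,
$$(2s)^k\rho_k(u)\le\psi(H(u)).$$
For $u\notin E$, take $y,y'\in E$ attaining $\kappa(u)$, and let $G=\{i:u_i\in\{y_i,y_i'\}\}$. Positive semidefinite matrices satisfy $\det(\mathrm{Id}+X+X')\le\det(\mathrm{Id}+X)\det(\mathrm{Id}+X')$. Hence $H(u_G)\le H(y)+H(y')\le2H_*$, and Lemma A.1(b) gives
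$$(2s)^k\rho_k(u)\le2^{\kappa(u)}\Big(\frac{140s(2H_*+k)}m\Big)^k\le2^{\kappa(u)}.$$
Since $\kappa=0$ on $E$, inequality (7) yields
$$\mathbb E\big[2^{\kappa(u)}\mathbf 1_{u\notin E}\big]\le(1-\pi)^{-2}-(1-\pi)\le7\pi.$$
The last step holds by convexity, with equality at $\pi=0$ and $\pi=\frac12$. Inserting these estimates into (10), and recalling that $\psi(H(u))=1$ outside $E$, gives $|\Gamma|\le\frac72\,\mathbb E\psi(H(u))$.

By (11), for every value of $\pi$,
$$|\Gamma|\le\tfrac72\Lambda\;\mathbb E_{S\sim D^m}\psi\big(I(S;\bar\eta)\big).\tag{12}$$

**Combination.** Let $U(S,\bar\eta)=\sum_tw_t\,\ell\big(z_m,h(v_t(S;\bar\eta_v);\bar\eta_h)\big)$ and $F(S,\bar\eta)=\psi(I(S;\bar\eta))$. Averaging (12) over $D$ and the remaining coordinates of $\bar\eta$ gives
$$|\mathrm{er}_M-\mathbb E_{\mathcal Q}\mathbb E_SU|\le\tfrac72\Lambda\bar F\qquad\text{for every }\eta.$$
The function $U$ takes values in a fixed interval of length $\Lambda$. After rescaling, (4) gives $|\mathbb E_{\mathcal Q}\mathbb E_SU-\widehat{\mathrm{er}}_w|\le\Lambda\varepsilon$. Inequality (5) gives $\frac72\bar F\le6\hat F+12\varepsilon^2$. A union bound over the two events proves (3). ∎

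### A.4 Proof of Corollary 3.2

**Lemma A.2.** *If $L\ge4k^2$, there is a rule of order $k$ and length $L$ with $\Lambda\le1+4k^2/L$. Moreover, every rule with $\Lambda\le2$ has $s\le9L/k$.*

*Proof.* Let $P$ be a polynomial of degree less than $k$ with $|P(t)|\le1$ for $t=1,\dots,L$, and let $P_*=\max_{[0,L]}|P|$. Markov's polynomial inequality gives $|P'|\le2k^2P_*/L$ on $[0,L]$. Every point of $[0,L]$ is within distance $1$ of a node, so $P_*\le1+2k^2P_*/L$. Thus $|P(0)|\le1+4k^2/L$.

By $\ell_1$–$\ell_\infty$ duality, there is a $w$ with $\sum_t|w_t|\le1+4k^2/L$ such that $P(0)=\sum_tw_tP(t)$ for all $P$ of degree less than $k$. It can be found by linear programming. Taking $P(t)=t(t-1)\cdots(t-j+1)$ for $0\le j<k$ shows that $W^{(j)}(1)=0$. So $w$ has order $k$.

For the second claim, $q=W\cdot(1-x)^{-k}$ has degree at most $L-k$. The coefficients of $(1-x)^{-k}$ up to that degree are positive and sum to $\binom Lk$. Hence $\|q\|_1\le(1+\Lambda)\binom Lk\le(3eL/k)^k$. ∎

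In both parts below, the average of $\psi$ in (3) is at most $\psi(I_0)+\hat p$. We also use $1/n\le\varepsilon^2$, which holds because $n\ge8$.

*Part (a).* Let $k=\lceil\log n\rceil$ and $\Delta=M-m+1$. Take the rule of Lemma A.2 with length $\lceil4k^2/\gamma\rceil$, and replace $W(x)$ by $W(x^\Delta)$. The new rule has order $k$, vanishes for $t\le M-m$, and satisfies
$$\Lambda\le1+\gamma,\qquad L\le5\Delta k^2/\gamma,\qquad s\le45\Delta k/\gamma.$$
For $C$ large enough, the hypothesis implies $L\le m/4$ and $280s(I_0+k+1)\le m/e$. The rule is therefore admissible, and $\psi(I_0)\le e^{-k}\le\varepsilon^2$. The claim follows from (3).

*Part (b).* Let $k_0=\lceil2/\gamma\rceil$, $c_1=(18\cdot280\cdot36\,k_0)^{-1}$ and $c=c_1/(2k_0)$. Lemma A.2 provides a polynomial $W_0$ of order $k_0$ and length $4k_0^2$, with $\|W_0\|_1\le3$ and $s\le36k_0$. Put $W=W_0^r$, where
$$r=\min\{r_0,r_1\},\qquad r_0=\lfloor c_1m/k_0\rfloor,\qquad r_1=\lceil(\log n)/k_0\rceil.$$
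Since $cm\ge1$, we have $r_0\ge1$ and $r_0k_0\ge cm$.

The norm $\|\cdot\|_1$ is submultiplicative. So $W$ defines a rule of order $k=rk_0\le c_1m$ and length $4kk_0\le m/4$, with
$$s\le36k_0,\qquad\Lambda\le3^r\le\min\{3n^\gamma,e^m\}.$$
Moreover $280s(I_0+k+1)\le m/9$. The rule is therefore admissible, and $\psi(I_0)\le(\min\{I_0,1\}/9)^k$.

If $r=r_1$, then $\psi(I_0)\le1/n\le\varepsilon^2$. If $r=r_0$, then $\Lambda\psi(I_0)\le(\min\{I_0,1\}/3)^k\le(2+1/I_0)^{-cm}$. In either case (3) gives the claim. ∎

### A.5 Proof of Proposition 3.3

Use the notation of Part I with $M=m$, but now take $N=\lfloor m/2\rfloor\ge m/3$. Let $z,z'$ be independent draws from $D$, with rescaled embeddings $x,x'$. By symmetry, the risk minus the expected training loss equals
$$\mathbb E\int(g_{z'}-g_z)\,d\big(\delta_x\mu^{m-1}\mathsf g_2\big)=\mathbb E\int(g_{z'}-g_z)\,d\Big(\frac{\delta_x-\delta_{x'}}2\,\mu^{m-1}\mathsf g_2\Big).$$
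The second form follows by exchanging $z$ and $z'$ and averaging.

Expand $N-1$ of the factors $\mu$ by (9), and drop the others together with one factor $\mathsf g_1$. The absolute value is then at most $\mathbb E\|\nu_{\{1\}}(u)\|\le\mathbb E\sqrt{\rho_1(u)}$. By Lemma A.1(a) and (11), this is at most $\mathbb E_S\min\{1,\sqrt{6I(S;\bar\eta)/m}\}$.

Average over $D$ and $\bar\eta$. Applying (4) to the training loss and (5) to this minimum completes the proof, since $1.6\sqrt6<4$. ∎

## B Appendix - Optimality

We prove Theorem 3.4. In all three constructions the networks ignore every parameter except the bias. The descriptor is thus $v=\frac1m\sum_j\phi_0(z_j)+\xi$, with $\xi$ standard Gaussian.

**Part (a).** Let $\vartheta=\min\{1,\sqrt{I_0}\}$, $\mathcal Z=\{0,1\}$ and $\phi_0(z)=\vartheta\sqrt m\,z$. By (2), $I\le\vartheta^2/8\le I_0$. Take
$$h(v)=\tfrac12\big(1+\cos(\sqrt m\,v+\omega)\big),\qquad\ell(z,\theta)=\min\{1,|z-\theta|\}.$$
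For $D=\mathrm{Bernoulli}(p)$ the risk is
$$p+\frac{1-2p}2\Big(1+e^{-m/2}\,\mathrm{Re}\big[e^{i\omega}\big(1+p(e^{i\vartheta}-1)\big)^m\big]\Big).$$
For a suitable phase $\omega$, this is a polynomial of degree $m+1$ in $p$ whose leading coefficient has modulus $e^{-m/2}(2\sin\frac\vartheta2)^m\ge(\vartheta/2)^m$.

Let $p=(1+\cos\chi)/2$. In the first environment, $\chi$ is uniform on the even multiples of $\pi/(m+1)$ in $[0,2\pi)$. In the second it is uniform on the odd multiples. In both, $\mathbb E\cos(j\chi)=0$ for $1\le j\le m$, while $\mathbb E\cos((m+1)\chi)$ equals $1$ and $-1$ respectively.

The first $m$ moments of $p$ therefore agree, and so do the laws of the dataset. The coefficient of $\cos((m+1)\chi)$ in $p^{m+1}$ is $2^{-2m-1}$, so the moments of order $m+1$ differ by $4^{-m}$. Hence the risks differ by at least $(\vartheta/8)^m$. ∎

For the remaining parts, $\mathcal Z$ is finite and $\phi_0(z)=Rm\,\mathbf e_z\in\mathbb R^{\mathcal Z}$, where $\mathbf e_z$ is a standard basis vector. Rounding $v/R$ recovers the multiset $S$, except with probability at most $2|\mathcal Z|e^{-R^2/8}$. Up to this error, the hypernetwork can compute any function of the multiset.

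**Part (b).** Let $\mathbb F$ be a prime field with $100m^2\le|\mathbb F|\le200m^2$, and let $\mathcal Z=\mathbb F^2$. A client's points are $(x,P(x))$ with $x$ uniform. The polynomial $P$ is uniform among those of degree at most $m-1$ in the first environment, and of degree at most $m$ in the second. In both, its values at up to $m$ distinct inputs are independent and uniform. So the dataset has the same law.

Take $R^2=8\log(200|\mathbb F|^2)$. Let the hypernetwork output the interpolating polynomial of least degree, and use the zero-one loss. Decoding fails with probability at most $0.01$. The $m+1$ training and test inputs contain a repetition with probability at most $0.01$. The risk is therefore at most $0.02$ in the first environment, and at least $0.99-1/|\mathbb F|\ge0.98$ in the second.

Finally, $\Sigma_S$ has rank at most $m$ and trace at most $R^2m^2$. By concavity of the logarithm, $I\le\frac m2\log(1+R^2)=O(m\log\log m)$. ∎

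**Part (c).** Let $\beta=1/(2\sqrt m)$ and let $T$ be a large integer. A client is generated as follows.

1. Draw a uniform sign $B$. Given $B$, draw independent labels $y_1,\dots,y_T\in\{\pm1\}$ with mean $\beta B$.
2. Assign a sign $B_A$ to each $A\subset[T]$ of size $m$. In the first environment, $B_A=B$. In the second, draw $B_A$ afresh from the conditional law of $B$ given $y_A=(y_i)_{i\in A}$.
3. Independently for each $A$, draw signs $(r_{i,A})_{i\in A}$ uniformly subject to $\prod_{i\in A}r_{i,A}=B_A$.
4. Let $D$ be uniform on the $T$ points $\big(i,(r_{i,A})_{A\ni i},y_i\big)$.

Consider a dataset with index set $A_0$. For every $A\ne A_0$, at least one of the signs $r_{i,A}$ is unobserved, so the observed ones are uniform and independent of everything else. If $|A_0|=m$, the pair $(y_{A_0},B_{A_0})$ has the same law in both environments by construction. Hence the dataset has the same law.

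Let the hypernetwork output $\theta=B_{A_0}$, or $\theta=1$ if this is undefined, and let the loss be $\mathbf 1\{\theta\ne y\}$. As $T\to\infty$ and then $R\to\infty$, repeated indices and decoding errors have vanishing probability. The correlation $\mathbb E[\theta y]$ with the test label tends to $\beta$ in the first environment. In the second it tends to
$$\beta\,\mathbb E\big(\mathbb E[B\mid y_{[m]}]\big)^2\le2\beta\,\mathrm{MI}(B;y_{[m]})\le2\beta m\,\mathrm{MI}(B;y_1)\le2m\beta^3=\beta/2.$$
These steps use Pinsker's inequality, conditional independence of the labels, and $\mathrm{KL}\le\chi^2$.

The risk is $(1-\mathbb E[\theta y])/2$, so the limiting risks differ by at least $\beta/4=1/(8\sqrt m)$. For large finite $T$ and $R$, they differ by at least $1/(10\sqrt m)$. ∎

If, as in (1), the prediction is the sign of a unit-variance Gaussian perturbation of $\theta$, this difference is multiplied by $\mathbb P(|\mathcal N(0,1)|\le1)$. The lower bound of order $m^{-1/2}$ therefore holds for that loss as well.
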